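# Box constraints and the exponent $p$ in TV$^p$ deblurring: sharp thresholds for blurs of order less than one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean squared error of global minimizers of the least squares model with a TV$^p$ penalty, $0<p\le1$. The original is a periodic $n\times n$ piecewise constant image with bounded total edge length. It is observed through the blur $(I-\Delta)^{-\beta/2}$, $0<\beta<1$, with Gaussian noise of fixed variance. We prove that the box constrained model attains the minimax rate $n^{-1/(1+\beta)}$, up to logarithms, if and only if $p\le1/(1+\beta)$. In particular, the convex model loses a power of $n$. With only the nonnegativity constraint, the best worst-case rate is $n^{-(1+\beta p)/(1+2\beta)}$, up to logarithms, for $1-1/(2\beta)<p\le1/(1+\beta)$. For $p<1-1/(2\beta)$, its worst-case error does not tend to zero. For a Gaussian blur of fixed width and $p<1/2$, we show that the box constrained model is consistent, while the nonnegative and unconstrained models fail on one fixed image for every regularization parameter.

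**Key words.** Image restoration, non-Lipschitz optimization, total variation, box constraints, minimax rate

**AMS subject classifications.** 90C26, 94A08, 62G20, 65J22

## 1. Introduction

This paper is concerned with the accuracy of the images restored by the problem

$$
\min_{x\in\Omega}\ F(x):=\tfrac12\|Kx-y\|^2+\lambda R_p(x),\qquad R_p(x):=\frac1n\sum_{z\sim z'}|x(z)-x(z')|^p, \tag{1.1}
$$

where $0<p\le1$ and $\lambda>0$. The image $x$ is defined on the periodic grid $G=(n^{-1}\mathbb Z/\mathbb Z)^2$, with $n$ a power of two. The sum runs over pairs of adjacent pixels, and $\|\cdot\|$ is the root mean square norm. The feasible set is one of

$$
\Omega^1=\{x:0\le x\le1\},\qquad \Omega^2=\{x:x\ge0\},\qquad \Omega^3=\mathbb R^G .
$$

Bian and Chen [2] gave an algorithm with worst-case complexity $O(\epsilon^{-2})$ for a class of linearly constrained problems containing (1.1). Their motivation rests on two observations: $p<1$ restores piecewise constant images better than $p=1$, and constraints improve the restoration. In their Table 5.2, $\Omega^1$ gains about 1 dB over $\Omega^2$ and about 2 dB over $\Omega^3$. Gains from box constraints are also reported in [1, 5]. The lower bound theory [7, 14] explains why minimizers have sharp edges, but does not measure their distance from the original image. We ask whether the two ingredients change the rate at which that distance tends to zero.

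For denoising, convex total variation is already minimax optimal up to logarithms over images of bounded variation [13, 15]. Finer results for that model are in [6, 18], and denoising with an $\ell_0$ edge penalty is analyzed in [11]. For inverse problems, del Álamo and Munk [9] obtained minimax rates, up to logarithms, over bounded functions of bounded variation. Their estimator replaces least squares by multiscale constraints built on the wavelet-vaguelette decomposition [10], and it includes a bound on the supremum norm. Boundedness of convex total variation minimizers is studied in [4], and difficulties of continuum nonconvex models in [12]. We know of no earlier result that determines which exponents and constraints make (1.1) rate optimal in the presence of blur.

We use the observation model

$$
y=Kx_o+\xi,\qquad K=(I-\Delta)^{-\beta/2},\qquad 0<\beta<1. \tag{1.2}
$$

Here $\Delta$ is the five-point Laplacian with mesh size $1/n$, and the entries of $\xi$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$ fixed. For comparison, the Radon transform smooths by $\beta=1/2$ derivatives. Fix $\Lambda\ge2$, and let $\mathcal X$ be the set of $x_o\in\Omega^1$ that differ across at most $\Lambda n$ adjacent pairs. Thus the edges of $x_o$ have total length at most $\Lambda$. For any measurable choice of a global minimizer $x^*$ of (1.1), define

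$$
\mathcal R(p,\Omega)=\inf_{\lambda>0}\ \sup_{x_o\in\mathcal X}\ \mathbb E\|x^*-x_o\|^2,\qquad p_1=\frac1{1+\beta},\qquad p_0=1-\frac1{2\beta}.
$$

No estimator has worst-case error of smaller order than $n^{-p_1}$ on $\mathcal X$. This is the same rate as in [9]. Under (1.2) we prove the following, with rates stated up to powers of $\log n$.

1. If $p\le p_1$, then $\mathcal R(p,\Omega^1)$ has the optimal order $n^{-p_1}$.
2. If $p>p_1$, then for all three feasible sets $\mathcal R(p,\Omega)$ is at least of order $n^{-\alpha}$, where
$$
\alpha=p_1\,\frac{2+4\beta}{2+4\beta+p-p_1}<p_1. \tag{1.3}
$$
3. If $p_0<p\le p_1$, then $\mathcal R(p,\Omega^2)$ has order $n^{-(1+\beta p)/(1+2\beta)}$. The lower bound also holds for $\Omega^3$.
4. If $p<p_0$, then $\mathcal R(p,\Omega^2)$ and $\mathcal R(p,\Omega^3)$ are bounded away from zero.

A heuristic explains the value $p_1$. A square of side $s$ is just detectable when its contrast is about $n^{-1}s^{-1-\beta}$. Its penalty is then proportional to $s^{1-p(1+\beta)}$. If $p>p_1$, the model fits the noise most cheaply with large faint regions, which the constraints do not exclude. If $p<p_1$, it does so with small tall spikes, which the box excludes.

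The paper is arranged as follows. Section 2 contains the basic estimates. Section 3 proves the upper bounds, and section 4 the lower bounds. Section 5 treats a Gaussian blur.

**Notations.** Put $L=\log n$, $\int v=n^{-2}\sum_zv(z)$, $\langle v,v'\rangle=\int vv'$ and $|E|=\int1_E$. The norms $\|\cdot\|_q$ refer to this measure. We write $R_p(v;Q)$ for the part of $R_p(v)$ coming from pairs inside $Q$, and $e_1,e_2$ for the coordinate vectors. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\beta,p,\sigma,\Lambda$. We always take $n$ sufficiently large.

## 2. Basic estimates

### 2.1. Deterministic inequalities

For a global minimizer $x^*$, write

$$
g=x^*-x_o,\qquad w=K(y-Kx^*)=K\xi-K^2g .
$$

Expanding the square in $F$ gives two forms of minimality. For $\tilde x\in\Omega$ and $x^*+\psi\in\Omega$,

$$
\tfrac12\|Kg\|^2+\lambda R_p(x^*)\le\tfrac12\|K(\tilde x-x_o)\|^2+\lambda R_p(\tilde x)+\langle K\xi,x^*-\tilde x\rangle, \tag{2.1}
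$$

$$
\langle w,\psi\rangle\le\tfrac12\|K\psi\|^2+\lambda\big(R_p(x^*+\psi)-R_p(x^*)\big). \tag{2.2}
$$

The functional $R_p$ is subadditive and does not increase under truncation. Also $R_q(v)\le(2\|v\|_\infty)^{q-p}R_p(v)$ for $q\ge p$, and $R_p(x_o)\le\Lambda$ on $\mathcal X$.

The Fourier symbol of $K$ is comparable to $(1+|k|)^{-\beta}$ for integer frequencies $k\in(-n/2,n/2]^2$. If $v$ is supported on $E$, its Fourier coefficients are at most $|E|^{1/2}\|v\|$ in modulus. Splitting the frequencies at $|k|=|E|^{-1/2}$ and using $\beta<1$ gives

$$
\|Kv\|^2\lesssim|E|^\beta\|v\|^2. \tag{2.3}
$$

A *scale* is one of the numbers $1/n,2/n,4/n,\dots,1$. For a scale $s$, let $Q_s=[0,s)^2\cap G$, and let $B_sv(z)$ be the average of $v$ over $z+Q_s$. For other $s\in(0,1]$, define $B_s$ using the largest scale not exceeding $\max\{s,1/n\}$. The symbol of $B_s$ is $O((1+s|k|)^{-1})$. This bound and telescoping along rows and columns give, for all $s\in(0,1]$,

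$$
\|v-B_sv\|_1\le sR_1(v),\qquad \|B_sv\|\lesssim s^{-\beta}\|Kv\|. \tag{2.4}
$$

Consequently,

$$
\|v\|^2\lesssim s\|v\|_\infty^{2-p}R_p(v)+s^{-2\beta}\|Kv\|^2. \tag{2.5}
$$

For a scale $s<1$, put $v_s=(B_s-B_{2s})v$. The next lemma adapts to $R_p$ the use of Poincaré's inequality for bounding wavelet coefficients, as in [8].

**LEMMA 2.1.** *For every $v$ and every scale $s<1$,*

$$
\int|v_s|^p\lesssim s\,(ns)^{(1-2p)_+}R_p(v).
$$

*Proof.* Let $Q=z+Q_{2s}$, and let $m$ be a median of $v$ on $Q$. The function $u=\operatorname{sign}(v-m)|v-m|^p$ has median zero and satisfies $R_1(u;Q)\le2R_p(v;Q)$.

The isoperimetric inequality in a square grid [3] states that $|E|^{1/2}\lesssim R_1(1_E;Q)$ for $E\subset Q$ with $|E|\le|Q|/2$. Applying it to the level sets of $u$ and using Minkowski's inequality, we obtain

$$
\big(\operatorname{avg}_Q|v-m|^{2p}\big)^{1/2}\lesssim R_p(v;Q)/s .
$$

Moreover $|v_s(z)|\le5\operatorname{avg}_Q|v-m|$. By Jensen's inequality if $p\ge1/2$, and by subadditivity of $t^{2p}$ if $p<1/2$,

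$$
|v_s(z)|^p\lesssim(ns)^{(1-2p)_+}R_p(v;Q)/s .
$$

Now integrate over $z$. Each pair lies in $Q$ for a set of $z$ of measure at most $4s^2$. ∎

### 2.2. Estimates for the noise

Put $\nu_s=n^{-1}s^{\beta-1}$ and $\delta_sv(z)=2v(z)-v(z+se_1)-v(z-se_1)$. The symbol of $\delta_s$ is $4\sin^2(\pi k_1s)$. Hence the operator norms of $\delta_sK$ and $\delta_sK^2$ are $O(s^\beta)$ and $O(s^{2\beta})$.

**LEMMA 2.2.** *There is an event $\mathcal G$, of probability at least $1-n^{-10}$, on which*

- *(a) $\|B_sK\xi\|_\infty\lesssim L^{1/2}\nu_s$ for all scales $s$;*
- *(b) $\|K\xi\|\lesssim n^{-\beta}$;*
- *(c) $\|\delta_sB_sK\xi\|_1\gtrsim\nu_s$ for all scales $s\le n^{-1/4}$.*

*Proof.* The variance of $B_sK\xi(z)$ is at most

$$
Cn^{-2}\sum_k(1+s|k|)^{-2}(1+|k|)^{-2\beta}\lesssim\nu_s^2 .
$$

A union bound gives (a).

The norm in (b) has mean $O(n^{-\beta})$ and is $O(1/n)$-Lipschitz in the underlying standard Gaussian vector. Gaussian concentration gives (b).

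For (c), the frequencies with $1/(4s)\le k_1,k_2\le1/(2s)$ contribute at least $c\nu_s^2$ to the variance at each pixel. So the norm has mean at least $c\nu_s$. Its Lipschitz constant is $O(s^\beta/n)=O(s\nu_s)$, and concentration applies again. ∎

Define

$$
\theta=\frac1{2-p},\qquad \mu_s=n^{p-2}s^{p(1+\beta)-1}(ns)^{(1-2p)_+},\qquad \lambda_p=\mu_{1/n}=n^{-1-\beta p}.
$$

The exponent of $s$ in $\mu_s$ is $\max\{p(1+\beta)-1,\ p(\beta-1)\}$. Thus $\mu_s\le\lambda_p$ at every scale when $p\le p_1$.

**LEMMA 2.3.** *On $\mathcal G$, for every $v$ and every scale $r$,*

$$
|\langle K\xi,v\rangle|\lesssim L^{1/2}\nu_r\|B_rv\|_1+L^{1/2}\sum_{s<r}\big(\mu_sR_p(v)\big)^\theta\big(s^{2\beta}\|v_s\|^2\big)^{1-\theta}, \tag{2.6}
$$

*where the sum is over scales. In particular, if $p\le p_1$, then*

$$
|\langle K\xi,v\rangle|\le\tfrac14\|Kv\|^2+CL^3\lambda_pR_p(v)+CLn^{-2}. \tag{2.7}
$$

*Proof.* The operators $B_s$ commute and $B_{1/n}=I$. Therefore

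$$
v=B_r^2v+\sum_{s<r}(B_s+B_{2s})v_s .
$$

The transpose of $B_s$ is a translate of $B_s$. By Lemma 2.2(a), the term with index $s$ contributes at most $CL^{1/2}\nu_s\|v_s\|_1$. Hölder's inequality gives $\|v_s\|_1\le(\int|v_s|^p)^\theta\|v_s\|^{2(1-\theta)}$. Now (2.6) follows from Lemma 2.1 and the identity

$$
\nu_s^{2-p}\,s\,(ns)^{(1-2p)_+}=\mu_s\,s^{2\beta(1-p)} .
$$

For (2.7), take $r=1$. Then $\|B_1v\|_1\le\|Kv\|$, and $s^{2\beta}\|v_s\|^2\lesssim\|Kv\|^2$ by (2.4). There are $O(L)$ scales, and Young's inequality finishes the proof because $1/2<\theta<1$. ∎

## 3. Upper bounds for the restoration error

### 3.1. The box constraint

We first record the benchmark.

**PROPOSITION 3.1.** *Under (1.2), every estimator $\hat x$ satisfies $\sup_{x_o\in\mathcal X}\mathbb E\|\hat x-x_o\|^2\gtrsim n^{-p_1}$.*

*Proof.* Take a scale $s\asymp n^{-p_1}$ and $1/(2s)$ disjoint squares of side $s$. The indicator of any union of these squares belongs to $\mathcal X$. Switching one square changes the image by $s^2$ in squared norm. By (2.3), the Kullback–Leibler divergence between the two laws of $y$ is $O(n^2s^{2+2\beta})=O(1)$. Assouad's lemma [17, Theorem 2.12] bounds the risk below by a constant times the number of squares times $s^2$, which is of order $s$. ∎

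**THEOREM 3.2.** *Assume (1.2), and let $0<p\le p_1$, $\lambda=L^4\lambda_{p_1}$ and $x_o\in\mathcal X$. On $\mathcal G$, every $x\in\Omega^1$ with $F(x)\le F(x_o)+\lambda$ satisfies*

$$
\|x-x_o\|^2\lesssim L^4n^{-p_1}.
$$

*In particular, $\mathcal R(p,\Omega^1)\lesssim L^4n^{-p_1}$.*

*Proof.* Put $v=x-x_o$. As in (2.1),

$$
\tfrac12\|Kv\|^2+\lambda R_p(x)\le(\Lambda+1)\lambda+\langle K\xi,v\rangle .
$$

The box gives $|v|\le1$, so $R_{p_1}(v)\le2R_p(v)\le2R_p(x)+2\Lambda$. Apply (2.7) with the exponent $p_1$ in place of $p$. This yields $\|Kv\|^2\lesssim\lambda$ and $R_p(v)\lesssim1$.

Now take $s=\lambda^{1/(1+2\beta)}$ in (2.5) to get $\|v\|^2\lesssim s$. Since $1+\beta p_1=(1+2\beta)p_1$, we have $s\le L^4n^{-p_1}$. Outside $\mathcal G$, the error is at most one. ∎

### 3.2. The nonnegativity constraint

Without the box, (2.5) is useful only if $x^*$ is known to be bounded. The next lemma proves this for $p>p_0$. Put

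$$
\gamma=\frac{1+2\beta}{2-p},
$$

and note that $\gamma>2\beta$ exactly when $p>p_0$.

**LEMMA 3.3.** *Let $\Omega=\Omega^2$, $\max\{p_0,0\}<p\le p_1$ and $\lambda=L^4\lambda_p$. With probability at least $1-2n^{-10}$, every global minimizer satisfies $\|x^*\|_\infty\le C$.*

*Proof.* Let $h=\lambda^{1/(1+2\beta)}$. Since $\lambda\ge L^4\lambda_{p_1}$, we have $L^{1/2}\nu_h\le h^{2\beta}$. Define

$$
P=\exp(-h^{2\beta}K^{-2}),\qquad J=K^2(I-P)=\int_0^{h^{2\beta}}\exp(-tK^{-2})\,dt .
$$

There is a positive random variable $S$ with $\mathbb Ee^{-tS}=e^{-t^\beta}$ for $t\ge0$; see [16]. Its negative moments are finite, because

$$
\mathbb ES^{-q}=\Gamma(q)^{-1}\int_0^\infty t^{q-1}e^{-t^\beta}dt\qquad(q>0).
$$

We have $P=\mathbb E\,[e^{-h^2S}e^{h^2S\Delta}]$, and a similar formula for each $\exp(-tK^{-2})$. Hence $P$ and $J$ have nonnegative entries. Moreover $J1\le h^{2\beta}$, and the symbol of $J$ is comparable to $\min\{h^{2\beta},(1+|k|)^{-2\beta}\}$. It follows that

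$$
s^{2\beta}\|B_sv\|^2\lesssim\langle Jv,v\rangle\qquad(0<s\le h). \tag{3.1}
$$

The symbol of $P$ is $O((1+h|k|)^{-1})$. As in Lemma 2.2(a), $\|PK\xi\|_\infty\lesssim h^{2\beta}$ with probability at least $1-n^{-10}$. We work on the intersection of this event with $\mathcal G$.

*Step 1: $Pw\le Ch^{2\beta}$.* For any set $E$ and any $A>0$, the point $x^*+A1_E$ is feasible. By (2.2) and (2.3),

$$
\langle w,1_E\rangle\le\lambda A^{p-1}R_1(1_E)+CA|E|^{1+\beta}. \tag{3.2}
$$

Fix $z$ and $t>0$, and put $t'=\max\{t,n^{-2}\}$. Let $H$ be the heat kernel defined by $e^{t\Delta}v(z)=\langle H,v\rangle$, and let $d$ denote distance from $z$. Then $\int Hd^2\le4t$. Also $R_1(H)\lesssim t'^{-1/2}$, because each one-dimensional factor is the periodization of a unimodal probability distribution with largest mass $O((1+n^2t)^{-1/2})$.

At least half of any set $E$ lies where $d+1/n\ge c|E|^{1/2}$. Thus $|E|^{1+\beta}\lesssim\int_E(d+1/n)^{2\beta}$. Integrating (3.2) over the level sets of $H$ gives

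$$
e^{t\Delta}w(z)\le C\big(\lambda A^{p-1}t'^{-1/2}+At'^\beta\big).
$$

Choose $A=(h^2/t')^{\gamma/2}$. Since $\gamma>2\beta$, the right side is at most $Ch^{2\beta}(h^2/t)^{\gamma/2-\beta}$. Set $t=h^2S$ and average over $S$.

*Step 2: the set where $x^*$ is largest.* Let $M=\max x^*$, and assume $M\ge1$. Put $E=\{x^*=M\}$ and $v=M1_E$. We may lower $x^*$ slightly on $E$. Every jump across the boundary of $E$ lies in $(0,M]$, so first order optimality gives

$$
\langle w,v\rangle\ge p\lambda R_p(v).
$$

Nonnegativity gives $x^*\ge v$. By Step 1,

$$
w=Pw+K\xi-PK\xi+Jx_o-Jx^*\le Ch^{2\beta}+K\xi-Jv .
$$

Therefore

$$
p\lambda R_p(v)+\langle Jv,v\rangle\le\langle K\xi,v\rangle+Ch^{2\beta}M|E| .
$$

Apply (2.6) with a scale $r\in(h/2,h]$, using (3.1) and $\mu_s\le\lambda L^{-4}$. Its first term is $O(h^{2\beta}M|E|)$. The remaining terms are at most

$$
CL^{3/2-4\theta}\big(\lambda R_p(v)+\langle Jv,v\rangle\big),
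$$

and can be absorbed on the left. Thus

$$
\lambda R_p(v)+\langle Jv,v\rangle\lesssim h^{2\beta}M|E|. \tag{3.3}
$$

*Step 3.* For $0<s\le h$, (2.4), (3.1) and (3.3) give

$$
|E|\lesssim sR_1(1_E)+\|B_s1_E\|^2\lesssim|E|\Big(\frac shM^{1-p}+\Big(\frac hs\Big)^{2\beta}\frac1M\Big).
$$

Take $s=chM^{p-1}$ with $c$ small enough to absorb the first term. Then $1\lesssim M^{2\beta(1-p)-1}$. The exponent is negative because $p>p_0$, so $M\le C$. ∎

**THEOREM 3.4.** *Assume (1.2) and $\max\{p_0,0\}<p\le p_1$. Then*

$$
\mathcal R(p,\Omega^2)\lesssim L^4n^{-(1+\beta p)/(1+2\beta)} .
$$

*Proof.* Take $\lambda=L^4\lambda_p$. On $\mathcal G$, (2.1) with $\tilde x=x_o$ and (2.7) give $\|Kg\|^2\lesssim\lambda$ and $R_p(g)\lesssim1$. On the event of Lemma 3.3, (2.5) then gives $\|g\|^2\lesssim\lambda^{1/(1+2\beta)}$.

For every outcome, (2.1) gives $\|g\|\lesssim n^\beta\|Kg\|\lesssim n^\beta(1+\|\xi\|)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(n^{-3})$ to the risk. ∎

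## 4. Lower bounds for the restoration error

We use one family of test images. For a scale $b\le1/16$, let $U=Q_\ell$, where $\ell$ is the scale in $(\sqrt b/2,\sqrt b]$. Then $|U|\asymp b$. Cut $U$ into stripes of width $b$ perpendicular to $e_1$. Let $x^b$ equal $3/4$ on every second stripe and $1/4$ on the rest of $G$. Its edges have total length at most 2, so $x^b\in\mathcal X$.

If $Q\subset U$ is a square of side $r\ge2b$, then every image $x$ satisfies

$$
bR_p(x;Q)\ge\frac{r^2}4-2\int_Q|x-x^b|. \tag{4.1}
$$

To see this, truncate $x$ to $[0,1]$ and integrate $|x(z+be_1)-x(z)|$ over those $z$ for which both points lie in $Q$. The integral is at most $bR_p(x;Q)$, and for $x^b$ the integrand equals $1/2$.

### 4.1. Large regularization parameters

A large parameter erases fine stripes.

**LEMMA 4.1.** *Let $\Omega$ be any of the three feasible sets. Let $b,r$ be scales with $Lb\le r\le2Lb\le L^{-2}$, and put $\bar\mu=\max_{s\le r}\mu_s$. Suppose that*

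$$
r^{1+2\beta}+L^{1/2}n^{-1}r^\beta+L^{3/2}\bar\mu^{\theta}r^{(1+2\beta)(1-\theta)}\le\lambda/L. \tag{4.2}
$$

*If $x_o=x^b$, then $\|g\|^2\gtrsim b$ on $\mathcal G$.*

*Proof.* Suppose that $\|g\|^2\le c_1b$, where $c_1$ is a small constant. Put $W=K^2g$. For $a\in Q_r$, the operator that maps $W$ to

$$
W(z+a)-W(z)-\sum_{j=1}^2\frac{a_j}r\big(W(z+re_j)-W(z)\big)
$$

has symbol $O(\min\{1,r^2|k|^2\})$. So this function of $z$ has norm $O(r^{2\beta}\|g\|)$.

The positions $z$ with $z+Q_r\subset U$ form a set of measure at least $cb$. Averaging over them gives a square $Q\subset U$ of side $r$ with three properties:

- the average of $g^2$ on $Q$ is $O(c_1)$;
- the average of $g^2$ on the inner and outer layers of pixels along the boundary of $Q$ is $O(c_1)$;
- $\int_Q|W-W_0|^2\lesssim r^{2+4\beta}$ for some affine function $W_0$.

By (4.1), $\rho:=R_p(x^*;Q)\ge r^2/(8b)\ge Lr/8$.

Let $\bar z$ be the center of $Q$. On $Q$, replace $x^*$ by

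$$
m_0+m_1\operatorname{sign}(z_1-\bar z_1)+m_2\operatorname{sign}(z_2-\bar z_2),
$$

with the coefficients chosen to preserve the integrals against all affine functions. For $x^b$ these coefficients are $1/2$, $O(b/r)$ and $0$. The error $g$ changes them by $O(\sqrt{c_1})$. Hence the new values lie in $[0,1]$.

Write the new image as $x^*+\psi$. The first two properties of $Q$ give

$$
\|\psi\|^2\lesssim r^2,\qquad R_p(\psi)\lesssim\rho,\qquad R_p(x^*+\psi)-R_p(x^*)\le-\rho+Cr\le-\rho/2 .
$$

By (2.2),

$$
\lambda\rho/2\le\tfrac12\|K\psi\|^2+|\langle W,\psi\rangle|+|\langle K\xi,\psi\rangle| .
$$

The first two terms are $O(r^{2+2\beta})$, by (2.3) and because $\langle W_0,\psi\rangle=0$. By (2.6), the last term is at most

$$
CL^{1/2}n^{-1}r^{1+\beta}+CL^{3/2}(\bar\mu\rho)^\theta(r^{2+2\beta})^{1-\theta}.
$$

Since $r\le\rho$, (4.2) now gives $\lambda\rho\lesssim\lambda\rho/L$, a contradiction. ∎

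### 4.2. Small regularization parameters

A small parameter forces the minimizer to fit the noise. We use the following consequence of Lemma 2.2(c) and $K\xi=w+K^2g$. On $\mathcal G$, for every scale $s\le n^{-1/4}$,

$$
\nu_s\lesssim\|B_sw\|_1+s^{2\beta}\|g\|. \tag{4.3}
$$

**LEMMA 4.2.** *Let $p>p_1$, and let $\Omega$ be any of the three feasible sets. There is $c_0>0$ such that, if $x_o=x^b$ for some $b$ and $\lambda\le c_0n^{-\alpha(1+2\beta)}$, then $\|g\|^2\gtrsim n^{-\alpha}$ on $\mathcal G$.*

*Proof.* Put $a=n^{-\alpha/2}$, and choose a scale $s\asymp(na)^{-p_1}$. Then $s\le n^{-1/4}$, and (1.3) gives

$$
\nu_s\asymp as^{2\beta}\asymp n^{-\alpha(1+2\beta)}a^{p-1}/s. \tag{4.4}
$$

Since $(p-p_1)/(2+4\beta)\le\beta/(2(1+\beta)(1+2\beta))\le1/10$, we also have $\alpha>0.9p_1>0.45$.

Suppose that $\|g\|\le c_1a$. Let $Z=\{|g|>1/8\}$, so that $|Z|\lesssim a^2$, and let $A=c_2a$. For a square $Q$ of side $s$, let $x^*+\psi$ be the projection of $x^*\pm A1_Q$ onto $\Omega$. Then $0\le\pm\psi\le A1_Q$, and $\psi=\pm A$ on $Q\setminus Z$. The penalty $R_p$ increases by at most $4sA^p$. Apply (2.2) and (2.3) for both signs and integrate over the position of $Q$:

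$$
\|B_sw\|_1\le4\lambda A^{p-1}/s+CAs^{2\beta}+\int_Z|w|. \tag{4.5}
$$

We claim that the last term is $o(\nu_s)$. By (2.1) and Lemma 2.2(b),

$$
\|Kg\|^2\lesssim n^{-\beta}a+a^{2+4\beta}\lesssim n^{-\beta}a,
$$

where the second step uses $\alpha>0.45$. By Lemma 2.2(a) and (2.3),

$$
\int_Z|w|\lesssim L^{1/2}n^{-\beta}|Z|+\|Kg\|\,|Z|^{(1+\beta)/2}\lesssim L^{1/2}n^{-\beta}a^2+n^{-\beta/2}a^{3/2+\beta}.
$$

After division by $as^{2\beta}$, the two terms have orders $L^{1/2}n^{-q_1}$ and $n^{-q_2}$, where

$$
\begin{aligned}
q_1&=\beta+\tfrac\alpha2+\alpha\beta p_1-2\beta p_1\ \ge\ p_1(\beta^2-\beta+0.45)>0,\\
q_2&=\tfrac\beta2+\tfrac\alpha4+\tfrac{\alpha\beta}2+\alpha\beta p_1-2\beta p_1\ \ge\ p_1\big(\tfrac12\beta^2-0.6\beta+0.225\big)>0 .
\end{aligned}
$$

This proves the claim.

From (4.3)–(4.5) we obtain $1\lesssim c_0c_2^{p-1}+c_2+c_1+o(1)$. This is false if we first take $c_1,c_2$ small and then $c_0$ small. ∎

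**LEMMA 4.3.** *Let $\Omega=\Omega^2$ or $\Omega^3$. There is $c_0>0$ such that, if $x_o=x^b$ for some $b$ and $\lambda\le c_0\lambda_p$, then $\|g\|\gtrsim1$ on $\mathcal G$.*

*Proof.* Inequality (3.2) holds for both feasible sets. Apply it to single pixels with $A=c_2n^\beta$. This gives $w\le\epsilon n^{-\beta}$ everywhere, with $\epsilon=4c_0c_2^{p-1}+Cc_2$. We can make $\epsilon$ as small as we wish.

Multiplying $x^*$ by a number slightly less than one preserves feasibility and does not increase $R_p$. Hence $\langle w,x^*\rangle\ge0$, and

$$
\langle w,x_o\rangle\ge-\langle w,g\rangle\ge-\langle K\xi,g\rangle\ge-Cn^{-\beta}\|g\| .
$$

Since $1/4\le x_o\le3/4$, the two bounds imply $\|w\|_1\lesssim(\epsilon+\|g\|)n^{-\beta}$. Now (4.3) with $s=1/n$ gives $1\lesssim\epsilon+\|g\|$. ∎

### 4.3. Formation of spikes

When $p<p_0$, isolated tall pixels reproduce the blurred stripes so cheaply that no image of moderate norm can be a minimizer.

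**LEMMA 4.4.** *Let $0<p<p_0$, let $\Omega=\Omega^2$ or $\Omega^3$, and let $c_0$ be as in Lemma 4.3. For every $\lambda\ge c_0\lambda_p$ there is a scale $b$ such that $x_o=x^b$ gives $\|g\|\gtrsim1$ on $\mathcal G$.*

*Proof.* Here $\beta>1/2$, $p<1/2$ and $\gamma<2\beta$. Put

$$
\kappa=\frac{2\beta}\gamma-1=\frac{2\beta(1-p)-1}{1+2\beta}>0,
$$

and fix $\eta\in(0,1/4)$ so small that $4\eta+\kappa(1/2+\eta-\beta)<0$.

*Step 1: a comparison inequality.* Use (2.6) with $r=1$. For $s\ge n^{\eta-1}$ we have $\mu_s\le\lambda_pn^{-\eta p(1-\beta)}$ and $s^{2\beta}\|v_s\|^2\lesssim\|Kv\|^2$. For smaller $s$ we use $\mu_s\le\lambda_p$ and $\|v_s\|\le2\|v\|$. Young's inequality gives

$$
|\langle K\xi,v\rangle|\le\tfrac18\big(\lambda R_p(v)+\|Kv\|^2\big)+n^{3\eta-2\beta}(\|v\|^2+1).
$$

We may suppose that $\|g\|\le1$. Then (2.1) implies, for every $\tilde x\ge0$,

$$
\|Kg\|^2+\lambda R_p(x^*)\lesssim\|K(\tilde x-x_o)\|^2+\lambda R_p(\tilde x)+n^{3\eta-2\beta}(1+\|\tilde x\|^2). \tag{4.6}
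$$

With $b=1/16$ and $\tilde x=0$, this gives $R_p(x^*)\lesssim1/\lambda$. If $\lambda$ exceeds a large constant, (4.1) with $Q=U$ proves the lemma. So assume from now on that $\lambda\le C$.

*Step 2: a competitor made of spikes.* Choose a scale $b\le1/16$ with $b\asymp\lambda^{1/(1+2\beta)}$, and a power of four $M\asymp(nb)^\gamma$. Since $\lambda\gtrsim\lambda_p$ and $\beta p<\beta-1/2$,

$$
b\gtrsim n^{-1/2},\qquad M\gtrsim n^\beta,\qquad d:=\sqrt M/n\le b .
$$

Divide the bright stripes into dyadic squares of side $d$. Let $\tilde x=1/4+M/2$ at one pixel of each square, and $\tilde x=1/4$ elsewhere. Then

$$
1+\|\tilde x\|^2\lesssim bM,\qquad \lambda R_p(\tilde x)\lesssim\lambda bnM^{p-1}\asymp bMn^{-2\beta}.
$$

Let $E_s$ denote averaging over the dyadic squares of side $s$. Then $E_d\tilde x=x_o$, so

$$
\tilde x-x_o=\sum_{s<d}(E_s-E_{2s})\tilde x .
$$

The term with index $s$ has squared norm $O(bM/(ns)^2)$ and mean zero on each dyadic square of side $2s$. Any $v$ with the latter property satisfies $\|(I-\Delta)^{-1/2}v\|\lesssim s\|v\|$, by Poincaré's inequality and duality. Hölder's inequality in frequency then gives $\|Kv\|\lesssim s^\beta\|v\|$. Summing over $s$, we obtain $\|K(\tilde x-x_o)\|^2\lesssim bMn^{-2\beta}$.

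Finally, $bMn^{-2\beta}\asymp\lambda M^{-\kappa}$. So (4.6) yields

$$
R_p(x^*)\lesssim\epsilon,\qquad \|Kg\|^2\lesssim b^{1+2\beta}\epsilon,\qquad\text{where }\epsilon=n^{3\eta-\beta\kappa}\to0. \tag{4.7}
$$

*Step 3: large values carry little mass.* Put $\tau(t)=\int(|x^*|-t)_+$, and let $t\ge t'\ge2$. Pointwise,

$$
(|x^*|-t')_+\le|x^*-B_sx^*|+(|B_sg|-t'/2)_+ .
$$

By (2.4) applied to the truncation of $x^*$ at $\pm t$, the first term has integral at most $2\tau(t)+s(2t)^{1-p}R_p(x^*)$. The second has integral $O(\|B_sg\|^2/t')$. Hence (2.4) and (4.7) give

$$
\tau(t')\lesssim\tau(t)+b\epsilon\Big(\frac sbt^{1-p}+\Big(\frac bs\Big)^{2\beta}\frac1{t'}\Big).
$$

Balancing the two terms in parentheses, we get

$$
\tau(t')\lesssim\tau(t)+b\epsilon\,t^\kappa(t/t')^{1/(1+2\beta)}.
$$

Start from $t=n^{1/2+\eta}$, where $\tau(t)\le\|x^*\|^2/t=o(b)$. Decrease $t$ to 2 in a bounded number of steps, each by a factor at most $n^\eta$. By the choice of $\eta$, the last term is $o(b)$ at each step. Therefore $\tau(2)=o(b)$.

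*Step 4.* Let $Dv(z)=v(z+be_1)-v(z)$. Truncation at $\pm2$ gives

$$
\|Dx^*\|_1\le2\tau(2)+4bR_p(x^*)=o(b).
$$

On the other hand, $|B_{b/4}Dx_o|=1/2$ on a fixed proportion of $U$. By (2.4) and (4.7),

$$
b\lesssim\int_U|B_{b/4}Dx_o|\le\|Dx^*\|_1+2|U|^{1/2}\|B_{b/4}g\|=o(b).
$$

This contradiction shows that $\|g\|>1$. ∎

**THEOREM 4.5.** *Assume (1.2). The following statements hold.*

- *(i) If $p_1<p\le1$, then $\mathcal R(p,\Omega^j)\ge L^{-C}n^{-\alpha}$ for $j=1,2,3$.*
- *(ii) If $0<p\le p_1$, then $\mathcal R(p,\Omega^j)\ge L^{-C}n^{-(1+\beta p)/(1+2\beta)}$ for $j=2,3$.*
- *(iii) If $0<p<p_0$, then $\mathcal R(p,\Omega^j)\ge c$ for $j=2,3$.*

*Proof.* Lemmas 4.3 and 4.4 give (iii). Proposition 3.1 gives (ii) for $p=p_1$.

In the remaining cases, put $\bar\lambda=n^{-\alpha(1+2\beta)}$ for (i) and $\bar\lambda=\lambda_p$ for (ii). Let $h=\bar\lambda^{1/(1+2\beta)}$. In both cases $nh^{1+\beta}=n^\eta$ for some $\eta>0$. For a large constant $m$, let $r$ be the largest scale not exceeding $hL^{-m}$, and let $b$ be the largest scale not exceeding $r/L$. Take $x_o=x^b$.

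If $\lambda\le c_0\bar\lambda$, apply Lemma 4.2 or Lemma 4.3.

If $\lambda>c_0\bar\lambda$, we verify (4.2). Its first two terms are at most $\bar\lambda L^{-m}$ and $\bar\lambda L^{1/2}n^{-\eta}$. For $p<p_1$ we have $\bar\mu\le\bar\lambda$, so the third term is at most $\bar\lambda L^{3/2-m(1-\theta)}$. For $p>p_1$ we have $\bar\mu\le\bar\lambda(nh^{1+\beta})^{p-2}$, so it is at most $\bar\lambda L^{3/2}n^{-\eta}$. Thus (4.2) holds for large $m$, and Lemma 4.1 gives $\|g\|^2\gtrsim hL^{-m-1}$ on $\mathcal G$. ∎

Combining Proposition 3.1 with Theorems 3.2, 3.4 and 4.5 gives the following classification.

**COROLLARY 4.6.** *Assume (1.2). Up to logarithmic factors, problem (1.1) attains the minimax rate over $\mathcal X$*

- *with the box constraint if and only if $p\le1/(1+\beta)$;*
- *with the nonnegativity constraint if and only if $p=1/(1+\beta)$.*

*For $\max\{p_0,0\}<p\le p_1$, the gain from the upper bound $x\le1$, in decibels, is*

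$$
10\log_{10}\frac{\mathcal R(p,\Omega^2)}{\mathcal R(p,\Omega^1)}=\frac{10\beta(p_1-p)}{1+2\beta}\log_{10}n+O(\log\log n).
$$

For example, when $\beta=1/2$, the box constrained model has rate $n^{-2/3}$ for every $p\le2/3$, while the convex model cannot improve on $n^{-8/13}$.

**REMARK 4.1.** In Theorem 4.5(i), and in (ii) for $p<p_1$, neither the test image nor the event $\mathcal G$ depends on $\lambda$. These lower bounds therefore hold even if $\lambda$ is chosen with knowledge of both the data and the original image.

**REMARK 4.2.** We do not prove matching upper bounds for $p>p_1$, for $\Omega^2$ at $p=p_0$, or for $\Omega^3$ with $p\ge p_0$. The results concern global minimizers, except that Theorem 3.2 covers every feasible point with a sufficiently small objective value. We do not claim that the algorithm of [2] finds such a point.

## 5. Gaussian blur

In this section $K$ has symbol $\exp(-\varrho|k|^2)$ for a fixed $\varrho>0$, so its width is a fixed fraction of the image. Constants may depend on $\varrho$. Inequalities (2.1), (2.2), (4.1) and the first part of (2.4) remain valid. Write $c_k(v)$ for the Fourier coefficients of $v$.

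**THEOREM 5.1.** *For this blur, the following statements hold with probability tending to one.*

- *(i) Let $0<p\le1$, $\Omega=\Omega^1$ and $\lambda=n^{-1/2}$. For every $x_o\in\mathcal X$, every global minimizer satisfies $\|g\|^2\lesssim L^{-1/2}$.*
- *(ii) Let $0<p<1/2$, $\Omega=\Omega^2$ or $\Omega^3$, and $x_o=x^{1/16}$. For every $\lambda>0$, every global minimizer satisfies $\|g\|\ge c$.*

*Proof.* (i) Since $\mathbb E\|K\xi\|^2\lesssim n^{-2}$, we may assume that $\|K\xi\|\le\lambda$. Then (2.1) and $|g|\le1$ give $\|Kg\|^2\lesssim\lambda$ and $R_1(g)\lesssim1$.

Put $m=(L/(8\varrho))^{1/2}$. The frequencies $|k|\le m$ contribute at most $e^{2\varrho m^2}\|Kg\|^2\lesssim n^{-1/4}$ to $\|g\|^2$. For $s=C/m$, the symbol of $B_s$ has modulus at most $1/2$ on the other frequencies. These contribute at most $4\|g-B_sg\|^2\lesssim s$.

(ii) Let $k^\circ=(j,0)$, where $j$ is the least positive integer with $e^{-\varrho j^2}\le n^{-3}$. Then $e^{-\varrho j^2}\ge n^{-4}$. With probability tending to one, $\|\xi\|\le2\sigma$ and $|c_{k^\circ}(\xi)|\ge n^{-2}$.

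Suppose that $\|g\|$ is smaller than a small constant. Then $\|x^*\|_1\le1$ and $\|y-Kx^*\|\lesssim1$. By (4.1), $R_p(x^*)\gtrsim1$. Choose an integer $m=O(L^{1/2})$ with

$$
\Big(\sum_{|k|_\infty>m}e^{-2\varrho|k|^2}\Big)^{1/2}\le n^{-51}.
$$

*Case 1: $\lambda\ge n^{-50}$.* By Carathéodory's theorem for cones, the Fourier coefficients with $|k|_\infty\le m$ of any nonnegative image are shared by a nonnegative image with at most $(2m+1)^2$ nonzero pixels. Apply this to the positive and negative parts of $x^*$. We obtain $\tilde x\in\Omega$ with $O(L)$ nonzero pixels and $\|\tilde x\|_1\le1$. Its entries are at most $n^2$ in modulus, so

$$
R_p(\tilde x)\lesssim Ln^{2p-1},\qquad \|K(\tilde x-x^*)\|\le2n^{-51}.
$$

Minimality gives $R_p(x^*)\le R_p(\tilde x)+Cn^{-51}/\lambda\to0$, a contradiction.

*Case 2: $\lambda<n^{-50}$.* Call a pixel good if $|g|\le1/8$ there. At least three quarters of the pixels are good. At a good pixel $z$ we may change $x^*$ by $\pm n^{-20}$, and (2.2) gives $|w(z)|\le n^{-20}$.

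Let $w'$ be the part of $w$ with frequencies $|k|_\infty\le m$. Then $\|w-w'\|_\infty\lesssim n^{-51}$. At least half of the rows have at least half of their pixels good. Each such row contains $2m+1$ good pixels at mutual distances at least $c/m$. Trigonometric Lagrange interpolation bounds $|w'|$ on the whole row by $(Cm)^{2m+1}n^{-20}$.

Repeat this argument in each column, using the rows just treated. Since $m\log m=o(L)$, we get $\|w\|_\infty\le n^{-19}$. However,

$$
|c_{k^\circ}(w)|=e^{-\varrho j^2}\big|c_{k^\circ}(\xi)-e^{-\varrho j^2}c_{k^\circ}(g)\big|\ge n^{-4}(n^{-2}-n^{-3}),
$$

which is again a contradiction. ∎
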